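\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cro}[1]{\langle#1\rangle}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}

\title{Re-solving the Mean Field Limit of a Markov Decision Process:\\
Examples of Anomalous Rates and of Robust Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gast, Gaujal and Le Boudec proved that an optimal open-loop control of the
mean field limit of a Markov decision process with $N$ objects is
asymptotically optimal. They left open the case of the adaptive policy, which
solves the limit again at every step. We show that the limit determines
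neither whether this policy converges nor how fast. We construct one
finite-horizon problem, with a piecewise linear reward, and a family of
kernels with identical drift, indexed by a noise correlation $\rho$. From a
fixed initial state, the optimality gap of the adaptive policy is
$\Theta(N^{-\gamma(\rho)})$ for $\rho>-1/2$, with an explicit exponent that
takes every value in $(0,1/2)$. It is $\Theta(1/\log N)$ for $\rho=-1/2$ and
$\Theta(1)$ for $\rho<-1/2$. The open-loop gap is always $O(N^{-1/2})$.

We then consider restless bandits in which one arm is updated per step. We
prove that the adaptive policy loses a constant whenever a non-degenerate
equilibrium is a saddle whose only unstable eigenvalue exceeds the discount
rate. This holds for the discounted reward, starting near the equilibrium, and
for the average reward, measured against its linear programming bound, when
the planning horizon exceeds a multiple of $\log N$. Such bandits contain an
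open set of parameters as soon as arms have three states.
\end{abstract}

\section{Introduction}

This paper is about what is lost when the optimal feedback of a mean field
model is applied to the finite system that the model approximates.

Take $N$ exchangeable objects driven by a central controller, and suppose that
a bounded number of them change state at each step. When time is accelerated by
a factor $N$, the occupancy measure is close to the solution of a controlled
ordinary differential equation (ODE). Gast, Gaujal and Le Boudec \cite{GGL}
prove that, under Lipschitz assumptions, the optimal value converges to that of
the ODE.

They derive two algorithms from this result. The \emph{static} one solves the
limiting problem once and plays the solution in open loop. It is asymptotically
optimal, and their error bound is $O(N^{-1/3})$ in this regime. The
\emph{adaptive} one solves the limiting problem at every step, from the
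observed state, and plays the first action. They report that it does better in
practice, and point out that their theorem does not cover it.

\subsection*{Contributions}

We give two limits to any extension of these results to the adaptive policy.

The first is that no rate of convergence, and not even convergence, can be
deduced from the mean field limit. Theorem~\ref{th:rates} exhibits systems with
three states and eight actions that satisfy the assumptions of \cite{GGL} and
share the same drift, reward and initial state. They therefore share the same
Hamilton--Jacobi--Bellman equation and the same adaptive policy. They differ
only in the correlation $\rho$ between two components of a non-degenerate
noise. We find the order of the optimality gap for every $\rho$. It goes
through all the powers $N^{-\gamma}$ with $0<\gamma<1/2$, then through
$1/\log N$, and finally stops tending to zero. With independent components the
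exponent is $\frac2\pi\arctan\frac12\approx0.295$.

The second is that, over an infinite horizon, failure needs no fine tuning.
Theorem~\ref{th:saddle} gives a spectral condition under which the adaptive
policy loses a constant on a restless bandit with asynchronous updates. The
condition holds on an open set of instances (Corollary~\ref{co:open}). For
discounted three-state bandits started at a non-degenerate equilibrium, it is
also necessary, apart from one borderline case (Corollary~\ref{co:three}).

Both results come from the same effect. In the ODE, a small deviation is best
corrected at once and at full speed, because it will not occur again. In the
finite system it keeps occurring. The loss is then governed by the fraction of
steps spent on corrections, which is not tied to the size of the deviations.

\subsection*{Related Work}

Re-solving is well understood when all objects move at each step, so that the
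limit evolves in discrete time. For weakly coupled processes over a fixed
horizon its gap is $O(N^{-1/2})$ \cite{GGY}. Gast and Narasimha \cite{GN}
obtain the same order for average-reward restless bandits, under a mixing
condition and with no stability assumption. The lower bounds that we know in
this line of work have order $N^{-1/2}$. They hold for policies based on linear
programming in degenerate bandits \cite{YWY}, and for the distance to the
linear programming bound in locally unstable ones \cite{Hong24}. In revenue
management, re-solving can reduce the revenue \cite{Cooper}, and its worst-case
relative loss is again of square-root order \cite{BW}. All the gaps in
Theorem~\ref{th:rates} are larger than this.

It is an old observation that a deterministic optimal feedback can behave badly
under perturbation. Its generalized trajectories need not be optimal
\cite{Brunovsky}. In queueing networks, whose drift is discontinuous at empty
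buffers, fluid policies are modified by safety stocks or discrete review
\cite{Maglaras,CPM}. On the other hand, this feedback is very accurate under
small noise when the value function is smooth enough \cite{Fleming}. Our
systems have Lipschitz drifts, but their value functions have kinks.

Weber and Weiss \cite{WW} showed that an unstable equilibrium can defeat
Whittle's index policy. That policy is then suboptimal in the ODE itself. In
Theorem~\ref{th:saddle}(a) the policy is optimal in the ODE from every state,
and it still fails.

The proof of Theorem~\ref{th:rates} reduces the controlled system to a random
walk with oblique reflection in a quadrant. The exponent of such a process and
the associated harmonic function are due to Varadhan and Williams \cite{VW}.
The Lyapunov method for the discrete walk comes from \cite{FMM,AIM}. We claim
no novelty for these tools, but we prove the two-sided estimate that we need,
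including the critical case. What is new is that this exponent arises as the
convergence rate of a mean field algorithm.

\subsection*{Structure of the paper}

Section~\ref{sec:def} defines the policies and the two classes of systems.
Section~\ref{sec:main} states the theorems and the intermediate results behind
them. Section~\ref{sec:appli} draws consequences for restless bandits. The
proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what
remains open.

\section{Notations and Definitions}\label{sec:def}

We write $c$ and $C$ for positive constants that depend on the system but not
on $N$, and that may change from line to line. The relation $a_N\asymp b_N$
means $cb_N\le a_N\le Cb_N$ for large $N$. The norm $\norm{\cdot}$ is
Euclidean.

\subsection{System with $N$ Objects}

Objects take their states in $\{1,\dots,S\}$, and $M(k)$ is their occupancy
measure at step $k$. The controller picks an action $a_k$ in a finite set $\A$
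and receives $r(M(k),a_k)/N$. In all our systems the kernel is invariant under
relabeling, at most two objects move per step, and
\[
 \E\left[M(k+1)-M(k)\mid M(k)=m,\ a_k=a\right]=\frac1N f(m,a),
\]
with $f$ and $r$ Lipschitz in $m$. Assumptions (A0) to (A3) of \cite{GGL} then
hold, with intensity $1/N$.

The value $V^N_\pi(m)$ of a policy $\pi$ started from $m$ is its expected total
reward. For a finite horizon $T$ the sum runs over $k<NT$. For a discount rate
$\beta>0$ it runs over all $k$, with weights $e^{-\beta k/N}$. The optimal
value is $V^N_*(m)$. The average reward of $\pi$ is
$\limsup_{n}\frac1n\sum_{k<n}\E\, r(M(k),a_k)$.

\subsection{Limiting System, Static and Adaptive Policies}

A \emph{plan} is a measurable function $\alpha$ from time to probability
vectors on $\A$. It drives the ODE $\dot m=\sum_a\alpha_a(t)f(m,a)$ and earns
reward at rate $\sum_a\alpha_a(t)r(m,a)$. Allowing mixed actions does not
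change the optimal value of the limit, and it ensures that optimal plans exist.

The \emph{static policy} follows a plan that is optimal from $M(0)$. The
\emph{adaptive policy}, which is Algorithm~2 of \cite{GGL}, computes at each
step $k$ a plan that is optimal from $M(k)$ at time $k/N$, and plays its first
action. We accept two readings of ``first action'': the action is drawn either
from the average of the plan over the first $1/N$ units of time, or from the
initial value of the plan if it is right-continuous there. Our results hold for
both readings and for any choice among optimal plans. The values of the two
policies are $V^N_\st$ and $V^N_\ad$.

\subsection{The Quadrant System}\label{sec:quad}

Let $S=3$, $T=1/16$ and $m_0=(\frac14,\frac14,\frac12)$, and let $N$ be a
multiple of $32$. We use the coordinates $x=(m_1-\frac14,m_2-\frac14)$. The
action set is $\A=\{0\}\cup D$. The action $0$ is called \emph{idle}, and
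\[
 D=\{(1,j),\,(j,1)\ :\ j=-2,-1,0,1\}
\]
is a set of seven \emph{pushes}.

A push $d$ adds $d$ to $Nx$. The idle action adds a random vector
$\eta\in\{-1,1\}^2$ with
\[
 \E\,\eta=0,\qquad \E\,\eta_1\eta_2=\rho\in(-1,1).
\]
Each of these moves is made by changing the state of at most two objects, drawn
uniformly among those in the relevant states. To stay in the simplex, the move
is carried out only with probability
$\chi(m)=\min\{1,(16\min_i m_i-1)^+\}$. Every coordinate of $m$ has speed at
most $2$, so $\chi=1$ on all trajectories and plans that can arise from $m_0$
before time $T$. The limit there is $\dot x=a$, whatever $\rho$ is.

For $a\in\A$ and $d\in D$, put
\[
 h(a)=\norm{a}+\tfrac{2}{\sqrt5}(a_1+a_2),\qquad
 p_d=\frac{d}{\norm d}+\tfrac2{\sqrt5}(1,1),\qquad
 \psi(x)=\max_{d\in D}\,\cro{-p_d,x}^+ .
\]
The reward is
\[
 r(m,a)=-h(a)-32\,\psi(x).
\]
We have $h(0)=0$ and $h>0$ on $D$. The vectors $p_d$ are nonnegative, with
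$p_{(1,-2)}=(3/\sqrt5,0)$ and $p_{(-2,1)}=(0,3/\sqrt5)$. Hence $\psi$ vanishes
exactly on the quadrant $x\ge0$. The controller thus pays for pushing and for
being outside the quadrant. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
 \cro{p_d,a}\le h(a),\quad\text{with equality exactly when } a\in\{0,d\}.
\end{equation}

\subsection{Restless Bandits}\label{sec:bandit}

A bandit is given by generator matrices $Q^0,Q^1$ such that $I+Q^j$ is
stochastic, rewards $r_j(s)$, and a rational budget $q\in(0,1)$. We take $N$
such that $qN$ is an integer. At each step exactly $qN$ objects are made active
($j=1$) and the others passive ($j=0$). One object is then drawn uniformly and
moves according to $I+Q^j$. This is the uniformization of the continuous-time
model of \cite{WW}.

An \emph{allocation} for $m$ is a vector $y\ge0$ with $y(s,0)+y(s,1)=m_s$ and
$\sum_s y(s,1)=q$. Its drift and reward are
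\[
 f(y)=\sum_{s,j}y(s,j)\,Q^j(s,\cdot),\qquad r(y)=\sum_{s,j}y(s,j)\,r_j(s).
\]
The extreme allocations are those of the priority orders on states, and they
are Lipschitz in $m$. We take these orders as actions. A plan then amounts to a
measurable path of allocations.

Fix $\beta\ge0$. A \emph{non-degenerate equilibrium} is an allocation $y^*$ for
a measure $m^*>0$ with the following properties.
\begin{itemize}
\item $f(y^*)=0$, and exactly one state $s_0$ has both $y^*(s_0,0)>0$ and
 $y^*(s_0,1)>0$.
\item There are multipliers $g,\nu\in\mathbb R$ and $\mu\in\mathbb R^S$ such
 that
 \[
  G(s,j)=g+\nu j+\beta\mu_s-(Q^j\mu)_s-r_j(s)
 \]
 is zero when $y^*(s,j)>0$ and positive otherwise.
\end{itemize}
For $\beta=0$, the second property is strict complementarity in the usual
linear programming relaxation, whose value is $g_*=g+\nu q$.

For $m$ near $m^*$ there is a unique allocation with the same support as $y^*$.
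Its drift is $A(m-m^*)$, where $A$ is a linear map on the vectors of sum zero.
We call the equilibrium a \emph{saddle} if $A$ has a simple real eigenvalue
$\lambda>\beta$ and all its other eigenvalues have negative real part.

When $\beta>0$, the adaptive policy plans over the infinite horizon. When
$\beta=0$, it plans over a rolling finite horizon $\tau$ with terminal reward
$\cro{\mu,m(\tau)}$, as in \cite{GN}.

\section{Loss of the Adaptive Policy}\label{sec:main}

\subsection{Main Results}

Our first result gives the order of the gap in the quadrant system. Define
\begin{equation}\label{eq:gamma}
 \gamma(\rho)=\frac12-
 \frac{\arctan\left(\frac13\sqrt{\frac{1-\rho}{1+\rho}}\right)}{\arccos(-\rho)} .
\end{equation}
This function is continuous and strictly increasing. It vanishes at
$\rho=-1/2$ and tends to $1/2$ as $\rho\to1$.

\begin{theorem}[Anomalous Rates]\label{th:rates}
In the quadrant system, for every fixed $\rho\in(-1,1)$, we have
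$V^N_*(m_0)-V^N_\st(m_0)=O(N^{-1/2})$ and
\[
 V^N_*(m_0)-V^N_\ad(m_0)\asymp
 \begin{cases}
  N^{-\gamma(\rho)} & \text{if }\rho>-1/2,\\
  1/\log N & \text{if }\rho=-1/2,\\
  1 & \text{if }\rho<-1/2.
 \end{cases}
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-rates}. Ties and rounding play no role. For
large $N$, the optimal plan from each state visited is unique, uses pure
actions, and switches only at multiples of $1/N$.

The second result concerns a whole class of systems.

\begin{theorem}[Failure at a Saddle]\label{th:saddle}
Consider a restless bandit as in Section~\ref{sec:bandit}, with a
non-degenerate equilibrium for the discount rate $\beta$.
\begin{enumerate}
\item[(a)] Let $\beta>0$ and let the equilibrium be a saddle. There are $c>0$
 and a neighborhood of $m^*$ such that $V^N_*(m)-V^N_\ad(m)\ge c$ for all large
 $N$ and all initial measures $m$ in this neighborhood.
\item[(b)] Let $\beta=0$ and let the equilibrium be a saddle. There is $c>0$
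 such that, for all large $N$, all horizons $\tau\ge(3/\lambda)\log N$ and all
 initial measures, the average reward of the adaptive policy is at most
 $g_*-c$.
\item[(c)] Let $\beta>0$ and let all eigenvalues of $A$ have real part less
 than $\beta$. If $M(0)\to m^*$, then $V^N_*(M(0))-V^N_\ad(M(0))\to0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-saddle}. Part (c) shows that the threshold
$\lambda=\beta$ in part (a) cannot be lowered.

\subsection{Derivation of Main Results}

\subsubsection{An Auxiliary Walk}

We first identify the adaptive policy of the quadrant system.

\begin{lem}\label{lem:plan}
Let $N$ be large, and let $x$ be a state reachable at time $t=k/N<T$. In the
following cases the optimal plan is unique, up to null sets.
\begin{enumerate}
\item[(i)] If $x\ge0$ or $t\ge T/2$, it idles until $T$.
\item[(ii)] If $t<T/2$ and $Nx=(-1,j)$ with $j\ge-1$, it uses the push
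 $d=(1,-\min(j,2))$ for a time $1/N$ and then idles. The case $Nx=(j,-1)$ is
 symmetric.
\end{enumerate}
\end{lem}

Thus, before $T/2$, the process $Nx$ observed at idle steps is the following
Markov chain $Y$ on $\mathbb Z_+^2$, started at $0$. From $y$, go to $y+\eta$.
If this point is $(-1,j)$, push it to $(0,(j-2)^+)$, and symmetrically if it is
$(j,-1)$. Let $L_n$ be the number of pushes in the first $n$ transitions.

\begin{theorem}[Number of Pushes]\label{th:walk}
Let $\kappa=2-2\gamma(\rho)>1$. Then $\E L_n\asymp n^{\kappa/2}$ if $\kappa<2$,
$\E L_n\asymp n/\log n$ if $\kappa=2$, and $\E L_n\asymp n$ if $\kappa>2$.
\end{theorem}

Away from the corner, each push moves the walk towards it, and further pushes
are more likely there. The ODE ignores this, because it never leaves the
quadrant again. The correlation decides how easily the walk escapes.

\subsubsection{Waste of an Allocation}

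Consider now a bandit with a non-degenerate equilibrium. The \emph{waste} of an
allocation $y$ is the vector $w\in\mathbb R_+^{S-1}$ of the products
$G(s,j)y(s,j)$, over the pairs with $G(s,j)>0$. We write $|w|$ for the sum of
its coordinates. Summing the definition of $G$ against $y$ gives
\begin{equation}\label{eq:rot}
 r(y)=g_*+\beta\cro{\mu,m}-\cro{\mu,f(y)}-|w|,\qquad g_*=g+\nu q .
\end{equation}
Integrating along a plan shows that the plans used by the adaptive policy are
exactly the minimizers of
\begin{equation}\label{eq:waste}
 \int_0^\tau e^{-\beta t}|w(t)|\,dt ,
\end{equation}
where $\tau=\infty$ if $\beta>0$.

The equality constraints determine $y$ as an affine function $y(m,w)$. Hence
the ODE is linear:
\begin{equation}\label{eq:lin}
 \dot m=A(m-m^*)+Bw .
\end{equation}
The only constraint is that $(m,w)$ stays in the convex polytope
$\mathcal K=\{y(m,w)\ge0\}$. We fix $\delta_0>0$ such that
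\begin{equation}\label{eq:room}
 \norm{m-m^*}\le\delta_0,\quad w\ge0,\quad |w|\le\delta_0
 \qquad\Longrightarrow\qquad y(m,w)\ge y^*/2 .
\end{equation}
At a saddle, let $z(m)=\cro{\ell,m-m^*}$ be the coordinate given by a left
eigenvector $\ell$ for $\lambda$. Then, for some vector $u$,
\begin{equation}\label{eq:z}
 \dot z=\lambda z-\cro{u,w}.
\end{equation}

The next statement is the main step for bandits. However small $z$ is, an
optimal plan begins by wasting at a rate bounded away from zero.

\begin{theorem}[Optimal Plans Near a Saddle]\label{th:hurry}
At a saddle there are $\delta_1,\theta>0$ with the following property. Suppose
that $\norm{m-m^*}\le\delta_1$, $z(m)\ne0$ and
$e^{-\lambda\tau}\le\theta z(m)^2$. Then every minimizer of \eqref{eq:waste}
from $m$ has $|w(t)|>\delta_0/2$ for almost every $t\le\theta|z(m)|$.
\end{theorem}

In the finite system, the noise prevents $|z|$ from staying much smaller than
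$1/N$. This rate of waste is therefore paid in a positive fraction of the
steps, which leads to Theorem~\ref{th:saddle}.

\section{Applications}\label{sec:appli}

\subsection{Bandits with Three States}

With three states, Theorem~\ref{th:saddle} covers all but one case.

\begin{coro}\label{co:three}
Let $S=3$ and $\beta>0$. Suppose that the bandit has a non-degenerate
equilibrium, that $\beta$ is not an eigenvalue of $A$, and that $M(0)\to m^*$.
The adaptive policy is asymptotically optimal if and only if $A$ has no real
eigenvalue larger than $\beta$.
\end{coro}

\begin{proof}
Use the coordinates $m_s$, $s\ne s_0$, and let $j_s$ be the action of $y^*$ in
state $s$. The diagonal entries of $A$ are
$Q^{j_s}(s,s)-Q^{j_s}(s_0,s)\le0$. So $A$ is a $2\times2$ matrix with
nonpositive trace. An eigenvalue with positive real part is then real, and the
other one is negative. Either (a) or (c) of Theorem~\ref{th:saddle} applies.
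\end{proof}

\subsection{An Open Set of Examples}\label{sec:ex}

Take three states $+,-,\circ$ and $q=1/2$. From $+$ or $-$, an object goes to
$\circ$ at rate $1/2$ under both actions. From $\circ$ it leaves at rate $1$,
to $+$ if passive and to $-$ if active. The reward is $0$ for a passive object
in $+$ and for an active object in $-$. It is $1$ otherwise.

Let $y^*(+,1)=y^*(-,0)=1/3$ and $y^*(\circ,0)=y^*(\circ,1)=1/6$. With $g=1$,
$\nu=0$ and $\mu=0$, this is a non-degenerate equilibrium for every $\beta$.
Without waste, the ODE is
\[
 \dot m_+=\tfrac12-m_--\tfrac12m_+,\qquad
 \dot m_-=\tfrac12-m_+-\tfrac12m_- .
\]
Its eigenvalues are $1/2$ and $-3/2$, so the equilibrium is a saddle for
$\beta<1/2$. This property survives perturbation.

\begin{coro}\label{co:open}
Let $S\ge3$, $q=1/2$ and $0\le\beta<1/2$. There is a nonempty open set of
off-diagonal rates and rewards, with all rates positive, on which the bandit
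has a non-degenerate equilibrium that is a saddle.
\end{coro}

The proof is in Section~\ref{sec:pf-open}. For $\beta>0$, the adaptive policy
therefore fails to be asymptotically optimal on a set of bandits of positive
measure.

The same holds for the average reward. For continuous-time bandits with
unichain arms, Hong, Xie, Chen and Wang \cite{Hong23} construct a policy with
average reward $g_*-O(N^{-1/2})$. The bandits of Corollary~\ref{co:open} are
unichain, so the constant in Theorem~\ref{th:saddle}(b) is a true optimality
gap. In the synchronous model, the guarantee of \cite{GN} tends to zero as $N$
and the planning horizon grow. That guarantee does not carry over to a
controller that plans again after every single transition.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:plan}}

Put $\bar h(s)=\sum_a\alpha_a(s)h(a)$. The cost of a plan, that is, minus its
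reward, is
\[
 \int_t^T\left[\bar h(s)+32\psi(x(s))\right]ds .
\]

(i) If $x\ge0$, idling costs nothing and any other plan has a positive cost.
Now let $t\ge T/2$. By \eqref{eq:dual}, $\psi(x(s))\ge\psi(x)-\int_t^s\bar h$.
The cost is therefore at least
\[
 32(T-t)\psi(x)+\int_t^T\bigl(1-32(T-s)\bigr)\bar h(s)\,ds .
\]
The first term is the cost of idling, and the weight in the integral is
positive for $s>T/2$.

(ii) Let $t'=t+1/N$, so that $t'\le T/2$. Define $\omega(s)=1$ on $[t,t']$ and
$\omega(s)=1/(32(T-t'))\le1$ on $(t',T]$. Let $\Lambda(s)=32\int_s^T\omega$.
Every plan satisfies
\begin{equation}\label{eq:minor}
 \psi(x(s))\ge\omega(s)\cro{-p_d,x(s)} .
\end{equation}
After an integration by parts, its cost is thus at least
\begin{equation}\label{eq:lower}
 -\Lambda(t)\cro{p_d,x}
 +\int_t^T\sum_a\alpha_a(s)\bigl[h(a)-\Lambda(s)\cro{p_d,a}\bigr]ds .
\end{equation}
For $s<t'$ we have $1<\Lambda(s)\le1+32/N$. By \eqref{eq:dual}, for large $N$
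the bracket is negative only for $a=d$. For $s>t'$ we have
$0\le\Lambda(s)<1$, and the bracket is positive unless $a=0$. So the plan of
the statement is the unique minimizer of \eqref{eq:lower}.

It remains to check that this plan gives equality in \eqref{eq:minor}. The
point $x'=x+d/N$ equals $(0,(j-2)^+)/N$. It satisfies $x'\ge0$ and
$\cro{p_d,x'}=0$, which settles the case $s\ge t'$. For $s<t'$ we have
$x(s)=x'-(t'-s)d$. By \eqref{eq:dual}, $\cro{-p_e,x(s)}\le(t'-s)h(d)$ for every
$e\in D$, with equality for $e=d$. \qed

\subsection{Proof of Theorem~\ref{th:walk}}

Let $\sigma=\min\{k\ge1:Y_k=0\}$, and let
$\DD U(y)=\E_y[U(Y_1)]-U(y)$ for a function $U$. We estimate
$\E_0[\sigma\wedge n]$ and then use a renewal argument.

\paragraph{Test functions.}
Let $\xi=\arccos(-\rho)\in(0,\pi)$ and
\[
 \zeta=\zeta(y)=y_1e^{-i\xi/2}+y_2e^{i\xi/2}.
\]
This maps the quadrant onto the sector $|\arg\zeta|\le\xi/2$. We have
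$\E\zeta(\eta)=0$ and $\E\zeta(\eta)^2=2\cos\xi+2\rho=0$. Hence the covariance
of $\zeta(\eta)$ is a positive multiple of the identity.

At $y=(0,j)$ with $j\ge3$, the mean increment of $Y$ is $\frac12(1,-2)$, and
\[
 \zeta(1,-2)=-\cos\tfrac\xi2-3i\sin\tfrac\xi2=-K e^{i\varphi},
 \qquad K>0,\quad \varphi=\arctan\left(3\tan\tfrac\xi2\right).
\]
Since $\tan^2(\xi/2)=(1+\rho)/(1-\rho)$, formula \eqref{eq:gamma} says that
\begin{equation}\label{eq:kappa}
 (\kappa-1)\xi/2+\varphi=\pi/2 .
\end{equation}
As $\varphi>\xi/2$, we get $\kappa\xi/2<\pi/2$. So
$\mathrm{Re}\,\zeta^b\ge c|\zeta|^b$ on the sector whenever $0<b\le\kappa$. By
\eqref{eq:kappa}, the derivative of $\mathrm{Re}\,\zeta^b$ at $(0,j)$ in the
direction $(1,-2)$ is
\begin{equation}\label{eq:bdry}
 -bK|\zeta|^{b-1}\cos\left((b-1)\tfrac\xi2+\varphi\right)
 =-bK|\zeta|^{b-1}\sin\left((\kappa-b)\tfrac\xi2\right).
\end{equation}
Exchanging $y_1$ and $y_2$ conjugates $\zeta$, so the other axis behaves in the
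same way.

Fix $b\in(\kappa-1,\kappa)$, with $b\ge2$ if $\kappa>2$. Put
\[
 \Phi=\mathrm{Re}\,\zeta^\kappa,\qquad
 \Psi=\mathrm{Re}\,\zeta^b-\epsilon|\zeta|^b .
\]
We take $\epsilon>0$ so small that $\Psi\ge0$ and that the derivative of $\Psi$
corresponding to \eqref{eq:bdry} is at most $-c|\zeta|^{b-1}$. In the variable
$\zeta$, the Laplacian of $\Phi$ is zero and that of $\Psi$ is
$-\epsilon b^2|\zeta|^{b-2}$. Jumps are bounded, so Taylor's formula gives, for
large $|\zeta|$,
\[
\begin{array}{lll}
 \DD\Phi=O(|\zeta|^{\kappa-3}), & \DD\Psi\le-c|\zeta|^{b-2}
   & \text{off the axes},\\[2pt]
 \DD\Phi=O(|\zeta|^{\kappa-2}), & \DD\Psi\le-c|\zeta|^{b-1}
   & \text{on the axes}.
\end{array}
\]
Since $\kappa-1<b<\kappa$, there is a finite set $F\supset\{0,1,2\}^2$ outside
which
\begin{equation}\label{eq:lyap}
 \DD\Psi\le-c|\zeta|^{b-2},\qquad \DD(\Phi+\Psi)\le0\le\DD(\Phi-\Psi),\qquad
 c|\zeta|^\kappa\le\Phi\pm\Psi\le C|\zeta|^\kappa .
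\end{equation}

Repeated steps $\eta=(-1,-1)$ lead from any state to $0$. The expected number
of visits to $F$ before $\sigma$ is therefore bounded, uniformly in the
starting point. Let $U\ge0$ satisfy $\DD U\le0$ outside $F$. By Dynkin's
formula and Fatou's lemma, every stopping time $\varsigma\le\sigma$ satisfies
\begin{equation}\label{eq:dynkin}
 \E_y\left[U(Y_\varsigma)\mathbf 1_{\varsigma<\infty}\right]
 +\E_y\sum_{k<\varsigma}|\DD U(Y_k)|\mathbf 1_{Y_k\notin F}\le U(y)+C_U .
\end{equation}
If $\kappa>2$, then $b\ge2$, and \eqref{eq:dynkin} with $U=\Psi$ gives
$\E_0\sigma<\infty$. In the next two paragraphs we assume $\kappa\le2$, so that
$b<2$.

\paragraph{Upper bound on the return time.}
For $R\ge1$, let $t_R=\min\{k:|\zeta(Y_k)|\ge R\}$. Apply \eqref{eq:dynkin} at
$\varsigma=\sigma\wedge t_R$, first with $\Phi+\Psi$ and then with $\Psi$. This
gives
\[
 \P_0(t_R<\sigma)\le CR^{-\kappa},\qquad
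 \sup_y\E_y[\sigma\wedge t_R]\le CR^{2-b}R^b=CR^2 .
\]
In particular $\sigma$ is almost surely finite. Let $R=2^I\in[\sqrt n,2\sqrt n)$.
The strong Markov property at the times $t_{2^i}$ yields
\begin{equation}\label{eq:up}
 \E_0[\sigma\wedge n]\le\E_0[\sigma\wedge t_R]+n\,\P_0(t_R<\sigma)
 \le C\sum_{i=0}^I2^{(2-\kappa)i}.
\end{equation}

\paragraph{Lower bound on the return time.}
Let $U=\Phi-\Psi$, and let $\sigma_F$ be the hitting time of $F$. Choose
$y_0=(j,j)$ with $U(y_0)\ge1+\max_F|U|$. For large $R$, optional stopping at
$t_R\wedge\sigma_F$ gives
\[
 1\le CR^\kappa\,\P_{y_0}(t_R<\sigma_F).
\]
The walk goes straight from $0$ to $y_0$ with positive probability. Hence
$\P_0(t_R<\sigma)\ge cR^{-\kappa}$.

Now let $y$ be a possible value of $Y_{t_R}$, and put
$H(\cdot)=\bigl((U(y)-U(\cdot))^+\bigr)^2$. For $y'\notin F$, the inequality
$\DD U(y')\ge0$ gives
\[
 \DD H(y')\le\E_{y'}\left[(U(Y_1)-U(y'))^2\right]\le C|\zeta(y')|^{2\kappa-2}.
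\]
By \eqref{eq:lyap}, $\DD H(y')=0$ when $|\zeta(y')|$ exceeds a fixed multiple
of $R$. So $\DD H\le CR^{2\kappa-2}$ outside $F$. Moreover $H(y)=0$, and
$H\ge cR^{2\kappa}$ on $F$ when $R$ is large. Dynkin's formula at
$\sigma_F\wedge n$ shows that $\P_y(\sigma_F\le n)\le Cn/R^2$. Taking for $R$ a
large multiple of $\sqrt n$, we obtain
\begin{equation}\label{eq:down}
 \P_0(\sigma>n)\ge cn^{-\kappa/2}.
\end{equation}

\paragraph{Renewal argument.}
Sum \eqref{eq:down} over $n$ and compare with \eqref{eq:up}. Together with the
case $\kappa>2$, this shows that $\E_0[\sigma\wedge n]$ is of order
$n^{1-\kappa/2}$, $\log n$ or $1$, according as $\kappa<2$, $\kappa=2$ or
$\kappa>2$.

Let $\sigma_1,\sigma_2,\dots$ be the lengths of the excursions from $0$, and
let $\mathcal N$ be the number of excursions that begin before time $n$. Then
$n\le\sum_{i\le\mathcal N}(\sigma_i\wedge n)\le2n$. By Wald's identity,
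\[
 \E\,\mathcal N\asymp n/\E_0[\sigma\wedge n].
\]
It remains to show that $\E L_n\asymp\E\,\mathcal N$. A transition from $0$
contains a push with probability at least $1/2$, so
$\E L_n\ge\E\,\mathcal N/2$. For the converse, take $U(y)=y_1+y_2$. Outside
$F$, $\DD U$ equals $-1/2$ on the axes and $0$ elsewhere. By
\eqref{eq:dynkin}, the number of visits to the axes in one excursion has a
finite mean. Pushes occur only in transitions that start on an axis, so Wald's
identity gives $\E L_n\le C\,\E\,\mathcal N$. \qed

\subsection{Proof of Theorem~\ref{th:rates}}\label{sec:pf-rates}

By Lemma~\ref{lem:plan}(i) the static policy always idles. Then $Nx$ is a
centered random walk, and $\E\psi(x)=O(N^{-1/2})$ at every step. Rewards are
nonpositive, so
\[
 -CN^{-1/2}\le V^N_\st(m_0)\le V^N_*(m_0)\le0 .
\]

Consider the adaptive policy and let $n=N/32$. During the first $n$ steps, an
idle step costs nothing and a push costs between $c/N$ and $C/N$. A transition
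of $Y$ takes one or two steps. The number of pushes is therefore between
$L_{\lfloor n/2\rfloor}$ and $L_n$. At step $n$ we have $\psi(x)=O(1/N)$. From
then on the policy idles, at an expected cost $O(N^{-1/2})$. Hence
\[
 \frac cN\,\E L_{\lfloor n/2\rfloor}-CN^{-1/2}
 \le V^N_*(m_0)-V^N_\ad(m_0)\le\frac CN\,\E L_n+CN^{-1/2}.
\]
We conclude by Theorem~\ref{th:walk}. The terms in $N^{-1/2}$ are negligible
because $\kappa>1$. \qed

\subsection{Proof of Theorem~\ref{th:hurry}}

The vector $u$ in \eqref{eq:z} has coordinates of both signs. Otherwise, from
an initial measure with $z$ of the appropriate sign, $|z|$ would grow
exponentially under every plan, which is impossible in the simplex. By symmetry
we may thus assume that $z=z(m)>0$. Let $u_i>0$ be the largest coordinate of
$u$, and let $\bar w$ be the maximum of $|w|$ on $\mathcal K$. Constants below
do not depend on $\theta$ or $\delta_1$. We take these two numbers small, so
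that in particular $\theta z\le1\le\tau$.

\paragraph{A lower bound for all plans.}
Let $(m(t),w(t))$ be any plan from $m$. Integrate \eqref{eq:z} and use that $z$
is bounded on the simplex. This gives
\[
 \int_0^\tau e^{-\lambda t}|w(t)|\,dt\ge\frac{z-Ce^{-\lambda\tau}}{u_i}
 \ge\frac z{u_i}-C\theta z^2 .
\]
The times before $t_1=z/(4u_i\bar w)$ contribute at most $z/(4u_i)$ to this
integral. For small $\theta$, the later times thus contribute at least
$z/(2u_i)$. For $t\ge t_1$ we have
$e^{-\beta t}\ge(1+(\lambda-\beta)t_1)e^{-\lambda t}$. Hence, for small
$\theta$,
\begin{equation}\label{eq:strict}
 \int_0^\tau e^{-\beta t}|w(t)|\,dt
 \ge\frac z{u_i}-C\theta z^2+\frac{(\lambda-\beta)z^2}{8u_i^2\bar w}
 \ge\frac z{u_i}+cz^2 .
\end{equation}

\paragraph{An exchange argument.}
Suppose that the plan is optimal and that
$E=\{t\le\theta z:|w(t)|\le\delta_0/2\}$ has positive measure. Let
$\tilde w(t)$ have $i$th coordinate $K\mathbf 1_E(t)$ and all other coordinates
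zero, where $K$ is defined by
\[
 Ku_i\int_Ee^{-\lambda t}dt=z .
\]
This control need not be feasible. For small $\theta$, its cost is at most
\[
 \int|\tilde w|\le e^{\lambda\theta z}z/u_i\le z/u_i+C\theta z^2,
\]
which is strictly less than the right side of \eqref{eq:strict}.

Let $\tilde m$ solve \eqref{eq:lin} from $m$ with the control $\tilde w$. Since
$\int|\tilde w|\le Cz$, we have $\norm{\tilde m-m^*}\le C\delta_1$ on
$[0,\theta z]$. By the choice of $K$, $z(\tilde m(\theta z))=0$. So
$\tilde m-m^*$ then lies in the stable subspace of $A$, and
$\norm{\tilde m-m^*}\le C\delta_1$ for all times. Speeds are bounded, so also
$\norm{m(t)-m^*}\le C\delta_1$ on $[0,\theta z]$. We take $\delta_1$ such that
these bounds, and $\delta_1$ itself, are at most $\delta_0$.

Consider $(1-\epsilon)(m,w)+\epsilon(\tilde m,\tilde w)$, with $0<\epsilon<1$
and $\epsilon K\le\delta_0/2$. This pair solves \eqref{eq:lin}. For $t\in E$ it
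belongs to $\mathcal K$ by \eqref{eq:room}. For $t\notin E$ we have
$(\tilde m,0)\in\mathcal K$ by \eqref{eq:room}, so it belongs to $\mathcal K$
by convexity. It is therefore a plan, and it costs strictly less than the
optimal one. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:saddle}}\label{sec:pf-saddle}

Let $\mathcal F_k$ contain the history up to $M(k)$ and the plan chosen at step
$k$. Let $y_k$ be the conditional mean of the allocation used at that step, and
let $w_k$ be its waste. With $X_k=M(k)-m^*$, equation \eqref{eq:lin} gives
\begin{equation}\label{eq:rec}
 X_{k+1}=\left(I+\frac AN\right)X_k+\frac1NBw_k+\epsilon_k ,
\end{equation}
where the $\epsilon_k$ are martingale differences of norm $O(1/N)$. For
$\beta>0$, sum \eqref{eq:rot} by parts. We find that every policy satisfies
\begin{equation}\label{eq:value}
 V^N_\pi(m)=\frac{g_*}\beta+\cro{\mu,m}
 -\frac1N\sum_{k\ge0}e^{-\beta k/N}\E|w_k|+O(1/N).
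\end{equation}

\begin{lem}\label{lem:two}
In cases (a) and (b) there is $c_1>0$ such that, for large $N$, the adaptive
policy satisfies
\[
 \E\bigl[\,|w_k|+|w_{k+1}|\bigm|\mathcal F_k\bigr]\ge c_1
 \qquad\text{on the event }\norm{X_k}\le\delta_1/2 .
\]
\end{lem}

\begin{proof}
There are $s,s',j$ with $y^*(s,j)>0$, $Q^j(s,s')>0$ and $\ell_{s'}\ne\ell_s$.
Otherwise $\cro{\ell,f(y)}$ would vanish for all allocations without waste,
which contradicts \eqref{eq:z}. Put $c_0=|\ell_{s'}-\ell_s|/2$.

Call a measure $m$ \emph{costly} if $\norm{m-m^*}\le\delta_1$ and
$|z(m)|\ge c_0/N$. Since $e^{-\lambda\tau}\le N^{-3}$, Theorem~\ref{th:hurry}
applies to costly measures when $N$ is large. The vector $w_k$ is either the
initial waste of the plan or, up to $O(1/N)$, its average waste over a time
$1/N$. So if $M(k)$ is costly, then
\[
 |w_k|\ge\tfrac{\delta_0}2\min(1,\theta c_0)-O(1/N)\ge c .
\]

Now let $\norm{X_k}\le\delta_1/2$. If $M(k)$ is costly or $|w_k|>\delta_0$, we
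are done. Otherwise $y_k\ge y^*/2$ by \eqref{eq:room}, and an object moves from
$s$ to $s'$ with probability at least $y^*(s,j)Q^j(s,s')/2$. This move changes
$z$ by $2c_0/N$ in absolute value, and makes $M(k+1)$ costly.
\end{proof}

\paragraph{Part (a).}
Let $W=\frac1N\sum_{k\le N}\E|w_k|$ under the adaptive policy. Solving
\eqref{eq:rec} gives
\[
 \E\norm{X_k}\le C\left(\norm{X_0}+W+N^{-1/2}\right),\qquad k\le N .
\]
Suppose that $\norm{X_0}$ and $W$ are below a small constant $c_2$ and that $N$
is large. Markov's inequality gives $\P(\norm{X_k}\le\delta_1/2)\ge1/2$ for all
$k\le N$. Lemma~\ref{lem:two} then yields $W\ge c_1/4$. Thus, whenever
$\norm{X_0}<c_2$, the discounted waste in \eqref{eq:value} is at least
$c_3=e^{-\beta}\min(c_2,c_1/4)$.

Compare this with the constant priority order that ranks first the states that
are fully active in $y^*$, and then $s_0$. It has no waste while
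$\norm{X_k}\le\delta_0$. Fix $T_0$. By \eqref{eq:rec}, Doob's inequality and
Gr\"onwall's lemma, if $\norm{X_0}$ is small enough, this remains the case for
all $k\le NT_0$ with probability $1-O(1/N)$. The discounted waste of this
policy is then at most $Ce^{-\beta T_0}+O(1/N)$. We choose $T_0$ so that this
is below $c_3/2$ for large $N$, and conclude by \eqref{eq:value}.

\paragraph{Part (b).}
Let $T_0$ be an integer and $n=NT_0$. Consider any $3n$ consecutive steps,
numbered from $0$, and put $W=\frac1N\sum_{k<3n}\E|w_k|$. There is $c>0$ such
that, for large $N$, the norm of $(I+A/N)^k$ on the stable subspace and the
number $(1+\lambda/N)^{-k}$ are both at most $Ce^{-ck/N}$.

Solve the stable component of \eqref{eq:rec} forwards from step $0$, and the
unstable component backwards from step $3n$. The boundary values are bounded.
The noise enters through sums of martingale differences with deterministic,
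geometrically decreasing weights, whose second moments are $O(1/N)$. Hence
\[
 \E\norm{X_k}\le C\left(e^{-cT_0}+W+N^{-1/2}\right),\qquad n\le k<2n,
\]
with constants independent of $T_0$. Fix $T_0$ large. As in part (a), either
$W$ exceeds a small constant, or Lemma~\ref{lem:two} applies with probability
at least $1/2$ at each of these $n$ steps. In both cases $W\ge c$.

So the mean waste per step is at least $c/(3T_0)$ in every window. In
\eqref{eq:rot}, the terms
$\E\cro{\mu,f(y_k)}=N\,\E\cro{\mu,M(k+1)-M(k)}$ telescope and do not contribute
to the long-run average. The result follows.

\paragraph{Part (c).}
Let $J(m)\ge0$ be the minimum of \eqref{eq:waste}. It is convex, because
\eqref{eq:lin} is linear and $\mathcal K$ is convex. Choose
$\lambda'\in(0,\beta)$ larger than the real parts of all eigenvalues of $A$.
Using $w=0$ until $\norm{m(t)-m^*}$ reaches $\delta_0$ shows that
\[
 J(m)\le C\norm{m-m^*}^{\beta/\lambda'} .
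\]
By convexity, the Lipschitz constant $\Lambda_\delta$ of $J$ on the ball of
radius $2\delta$ around $m^*$ tends to $0$ with $\delta$.

Let $2\delta\le\delta_0$, and let $t_0\le1$ be so small that no plan moves by
more than $\delta$ in time $t_0$. Take an optimal plan from a measure within
$\delta$ of $m^*$. Replacing $w$ by $0$ on $[0,t_0]$ is feasible, and it
changes $m(t_0)$ by at most $C\int_0^{t_0}|w|$. By dynamic programming,
\[
 \int_0^{t_0}|w|\le C\Lambda_\delta\int_0^{t_0}|w| .
\]
For small $\delta$ this forces $w=0$ on $[0,t_0]$. So $|w_k|=O(1/N)$ as long as
$\norm{X_k}\le\delta$.

Since $X_0\to0$, the argument used for the priority order in part (a) shows
that, for each $T_0$, this remains true up to step $NT_0$ with probability
tending to $1$. The discounted waste therefore tends to $0$. The waste of any
policy is nonnegative, so \eqref{eq:value} concludes the proof. \qed

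\subsection{Proof of Corollary~\ref{co:open}}\label{sec:pf-open}

For $S>3$, split the state $+$ of Section~\ref{sec:ex} into $S-2$ copies,
entered with equal probabilities. This only adds the eigenvalue $-1/2$. So a
saddle exists for every $S\ge3$. We show that it persists under small changes
of the rates and rewards.

The map $m\mapsto y(m,0)$ depends only on $q$ and on the support of $y^*$. The
equation $f(y(m,0))=0$ is affine, with invertible linear part $A$. Its solution
therefore varies continuously with the rates. The corresponding allocation
keeps its support, and the conditions on the spectrum of $A$ are preserved.

The multipliers solve the linear system $G(s,j)=0$ on the support of $y^*$. We
claim that the linear map
\[
 (g,\nu,\mu)\mapsto\bigl(g+\nu j+\beta\mu_s-(Q^j\mu)_s\bigr)_{y^*(s,j)>0}
\]
is onto. Let $y$ be orthogonal to its range, extend it by zero off the support,
and put $e_s=y(s,0)+y(s,1)$. Then $\sum_se_s=0$, $\sum_sy(s,1)=0$ and
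$f(y)=\beta e$. The first two relations give $y^*+y=y(m^*+e,0)$, so the third
reads $Ae=\beta e$. As $\beta$ is not an eigenvalue of $A$, we get $e=0$ and
then $y=0$. This proves the claim.

A perturbed system thus has a solution close to the original multipliers, and
the strict inequalities $G>0$ persist. The bandits with a saddle therefore form
a nonempty relatively open subset of the parameter set. That set is convex with
nonempty interior, and all rates are positive in its interior. \qed

\section{Conclusion and Perspectives}\label{sec:conc}

The asymptotic optimality of the static policy in \cite{GGL} depends on the
kernel only through its drift and moment bounds. No statement of this kind
holds for the adaptive policy, whose rate can vary continuously with the
covariance of the noise. Two questions remain.

The first is whether anomalous exponents are robust. In the quadrant system the
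optimal trajectory sits on a kink of the reward, and we make no claim about
perturbations of its drift. Theorem~\ref{th:saddle} is robust, but its lower
bounds allow only one unstable direction. With two such directions, the states
where the optimal plan waits may form a cone, which suggests that a reflected
walk appears again. We do not know whether exponents in $(0,1/2)$ occur on an
open set of restless bandits.

The second concerns the planning horizon. Theorem~\ref{th:saddle}(b) needs a
horizon long enough for a deviation of one object to affect the plan. Shorter
horizons ignore such deviations and may do better. The best horizon as a
function of $N$, and the gap that it achieves, are not determined here.

\end{document}
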